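\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CT}{\mathcal T}
\newcommand{\CH}{\mathcal H}
\newcommand{\eu}{\mathrm e}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{exam}{Example}

\title{\textsc{Worst-case capacity of round-robin wormhole networks with long packets}\\
A Linear Programming Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the traffic rates at which a feedforward wormhole network is stable, meaning that its worst-case delay is finite for every size of bursts. Sources are FIFO, output ports are round-robin, flows obey affine arrival and packet curves, and service times are known only through upper bounds. Packets are long, so that a blocked packet holds its route back to its source. First, we define a \emph{blocking load} $\lambda$, given by one linear program of polynomial size per source. When the dependency graph of the links has unique paths, as in switches, butterflies, trees and dimension-order meshes, $\lambda>1$ implies instability. Second, we show that the threshold is exactly $1$ for the binary switch with variable packet lengths, and for the $N\times N$ switch with equal transfer times and any traffic matrix. Third, we prove that every feedforward network is stable when $\lambda<(\sqrt5-1)/2\approx0.618$. The capacity of a unique-path network is thus determined in polynomial time within the golden ratio. The constant cannot be raised above $1-1/\eu\approx0.632$. Finally, without unique paths, approximating the capacity within any constant factor is NP-hard.
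\end{abstract}

\textbf{Keywords} Network Calculus, Wormhole Routing, Packet Curves, Round Robin, Stability.

\section*{Introduction}

This article is about how much traffic a wormhole network can accept while guaranteeing finite delays. Without backpressure, a feedforward network only needs every link to be loaded below one. Under wormhole routing this is far from enough, because a blocked packet keeps its links and blocks other packets in turn.

Farhi and Gaujal~\cite{FG} introduced packet curves, developed further in~\cite{BFG}, and used them to bound delays in a binary switch with FIFO inputs and round-robin outputs. Their bounds come from a fixed point solved numerically. They do not determine when it has a solution, or how far the result is from the true worst case. Other analyses of wormhole networks include the recursive method for SpaceWire~\cite{FFF}, branch-and-prune enumeration~\cite{DNNP}, and network calculus with flow control~\cite{QLD,GM}. Their accuracy is assessed on examples; for instance, simulated delays reach on average $71\%$ of the bounds of~\cite{GM}. Exact analyses by mathematical programming exist for networks without backpressure~\cite{BJT,BS}. To our knowledge, no polynomial-time analysis of round-robin wormhole networks was known to certify a constant fraction of the rates that are really safe.

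We give such an analysis for long packets. We attach to the network a blocking load $\lambda$, computed by linear programming and proportional to the traffic rates. A network is \emph{unique-path} if the dependency graph of its links has at most one path between any two links. We prove the following.
\begin{itemize}
\item Every feedforward network with $\lambda<(\sqrt5-1)/2$ is stable, and every unique-path network with $\lambda>1$ is unstable (Theorem~\ref{golden}). The gap does not depend on the size of the network, the routes or the packet lengths. The first constant is within $0.015$ of the best possible (Theorem~\ref{limit}).
\item There is no gap for the binary switch, with any affine packet curves (Theorem~\ref{binary}). There is none either for the $N\times N$ switch with equal transfer times, whose stability region has a closed form (Theorem~\ref{switch}).
\item A variant of the program bounds the largest end-to-end delay. In unique-path networks, asymptotically for large bursts, this bound is at most the true worst-case delay at doubled rates (Theorem~\ref{delay}).
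\item For general feedforward networks, no polynomial-time algorithm approximates the capacity within a constant factor unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{hard}).
\end{itemize}

The upper bounds hold for all bursts. The lower bounds need bursts that are large enough, and they choose the order of simultaneous events. Packets short enough to leave their source while still blocked, which~\cite{GM} covers, are outside our model.

The closest technique comes from multiprocessor locking. Biondi, Brandenburg and Wieder~\cite{BBW} bound transitive blocking under nested FIFO locks by an integer program that counts blocking requests, and Wieder and Brandenburg~\cite{WB} show that exact analysis of nested locks is NP-hard. Proposition~\ref{count} below uses the same counting idea. What we add is a converse for unique-path networks, and the control of the backlogs that sources build up by blocking one another.

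\section{Wormhole routing}

A network has finitely many links and flows. Each flow follows a fixed route of at least two links. The first link of a route is its \emph{source}. A source occurs in routes only in first position, and has an unbounded FIFO queue shared by its flows. If $e$ immediately follows $a$ on some route, we call $(a,e)$ a \emph{turn} and $a$ a \emph{port} of $e$. Links and turns are the vertices and arcs of the dependency graph~\cite{DS}. All networks in this article are \emph{feedforward}: this graph is acyclic.

\begin{defi}
A network is \emph{unique-path} if its dependency graph has at most one directed path from any link to any other.
\end{defi}

A single switch and a butterfly are unique-path. So is a tree with shortest routes, where a dependency path is a walk that never backtracks. So is a mesh or a hypercube under dimension-order routing, where a dependency path is itself a dimension-order route.

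The packets of each flow fall into finitely many \emph{classes} $\kappa$, one for each length. We are given a header latency $\delta\ge0$ and transfer times $\tau_\kappa>0$. With a guaranteed rate $R$ and latency $T$, a packet of length $\ell$ has $\tau_\kappa=T+\ell/R$. Packets obey four rules.
\begin{itemize}
\item[(W1)] A packet obtains its source as soon as all earlier packets of that source have released it.
\item[(W2)] After obtaining a link other than its last, a packet is \emph{moving} for a time at most $\delta$. It then requests its next link, and is \emph{waiting} until it obtains it. Meanwhile it keeps all its links. A request for $e$ is never issued while $e$ is held by a packet that came through the same port.
\item[(W3)] After obtaining its last link, a packet of class $\kappa$ is \emph{transferring} for a time at most $\tau_\kappa$. It releases its links during this time, and departs at the end.
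\item[(W4)] A link has at most one holder. A free link with pending requests is granted at once. It goes to the first requesting port after the last one served, in a fixed cyclic order.
\end{itemize}

These rules model packets that are longer than the buffers of their route can hold. The last sentence of (W2) says that a header stays behind the tail of its predecessor. It holds automatically when each packet releases all its links at once, as in all the scenarios constructed below.

An \emph{execution} starts empty at time $0$ and follows these rules. As is usual in network calculus, only a minimum service is guaranteed, so durations have no lower bound. Simultaneous events may occur in any order compatible with the rules. Rule (W4) has the following consequence.
\begin{itemize}
\item[(RR)] While a packet waits for $e$, at most one packet from each other port holds $e$.
\end{itemize}

\section{Network calculus with packet curves}

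Each flow is subject to finitely many constraints $c$. A constraint has a weight $\alpha_c(\kappa)$ for each class of the flow, a burst $\sigma_c\ge0$ and a rate $\rho_c\ge0$. It requires that every run of consecutive packets of the flow, arriving within an interval of length $t$, satisfies
\begin{equation}\label{traffic}
\sum_{p\text{ in the run}}\alpha_c(\text{class of }p)\le\sigma_c+\rho_c t .
\end{equation}
Every flow has at least one constraint whose weights are all positive. All data are rational.

For packets of length $\ell$, the weight $\ell$ gives a $(\sigma,\rho)$ arrival curve, and the weight $1$ gives an arrival curve in packets. The packet curves of~\cite{FG} bound the number of packets in a given amount of data. Their affine pieces of slope $v$ are obtained with $\rho_c=0$. The weight is $1-v\ell$ for a maximum packet curve, and $v\ell-1$ for a minimum one.

A packet is \emph{present} from its arrival, included, to its departure, excluded. Its \emph{delay} is the length of this interval. A source is \emph{busy} when one of its packets is present, and a \emph{busy period} is a maximal interval of such times. Let $D^*(\sigma,\rho)$ be the supremum of the delays over all packets and all executions satisfying~\eqref{traffic}.

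\begin{defi}
The network is \emph{stable} at rates $\rho$ if $D^*(\sigma,\rho)<\infty$ for every $\sigma$. Its \emph{capacity} in the direction $\rho$ is $\theta^*=\sup\{\theta\ge0 : \text{the network is stable at rates }\theta\rho\}$.
\end{defi}

\section{Non pre-emptive service}

In this section we bound the time that a source needs to serve its packets. We then show that the bound is reached in unique-path networks.

\subsection{Blocking chains}

Consider a time at which the source $s$ is busy and no event occurs. Let $p_0$ be the oldest present packet of $s$, and put $e_0=s$. If $p_i$ is waiting, let $e_{i+1}$ be the link it waits for, and let $p_{i+1}$ be the holder of that link. The link $e_{i+1}$ comes after $e_i$ on the route of $p_i$. The network being feedforward, the sequence stops, at a packet that is moving or transferring. We call it the \emph{chain} of $s$, and we say that $p_i$ is \emph{met} at $e_i$.

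By (W2), the packets $p_i$ and $p_{i+1}$ reach $e_{i+1}$ through different ports. Also, $p_0$ is the only packet of $s$ in the chain, since it holds $s$ whenever it is waiting.

\subsection{The blocking program}

Fix a source $s$. A variable $x(\kappa,e)\ge0$ counts the packets of class $\kappa$ that \emph{join} the chains of $s$ at the link $e$. The classes of $s$ can join only at $s$. Any other class can join at any link of its route except its source. The cost of such a packet is
\[
w(\kappa,e)=\tau_\kappa+\delta\cdot(\text{number of links after $e$ on the route of }\kappa).
\]
For a turn $(a,e)$, summing over the classes $\kappa$ whose route takes this turn, put
\[
J(a,e)=\sum_\kappa x(\kappa,e),\qquad
P(a,e)=\sum_\kappa\ \sum_{e'\text{ before }e\text{ on the route of }\kappa}x(\kappa,e').
\]
Thus $J$ counts the packets that join on this turn, and $P$ those that have joined earlier. A variable $y(\kappa)\ge0$ counts all the arrivals of class $\kappa$.

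\begin{defi}
For a vector $\beta\ge0$ indexed by the constraints, $\Phi_s(\beta)$ is the maximum of $\sum w(\kappa,e)\,x(\kappa,e)$ subject to
\begin{align}
J(a,e)&\le\sum_{a'\ne a}P(a',e)&&\text{for every turn }(a,e),\label{lp1}\\
\sum_e x(\kappa,e)&\le y(\kappa)&&\text{for every class }\kappa,\label{lp2}\\
\sum_\kappa\alpha_c(\kappa)\,y(\kappa)&\le\beta_c&&\text{for every constraint }c.\label{lp3}
\end{align}
The \emph{blocking load} of $s$ is $\lambda_s=\Phi_s(\rho)$, and that of the network is $\lambda=\max_s\lambda_s$.
\end{defi}

The program has polynomial size, and it is feasible and bounded. The function $\Phi_s$ is non-decreasing and positively homogeneous. By duality there is a vector $u^s\ge0$ such that
\[
\Phi_s(\beta)\le u^s\cdot\beta\quad\text{for all }\beta\ge0,\qquad\text{and}\qquad \lambda_s=u^s\cdot\rho .
\]
We call any such vector a \emph{price vector}, and we fix one for each source. Let $g(c)$ be the source of the flow to which $c$ applies. We put
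\[
B_s=u^s\cdot\sigma,\qquad B=\max_sB_s,\qquad W_{sg}=\sum_{c\,:\,g(c)=g}u^s_c\,\rho_c ,
\]
so that $\sum_gW_{sg}=\lambda_s$.

\begin{prop}\label{count}
Let $\CT$ be a finite union of bounded intervals on which $s$ is busy. Suppose that, for every source $g$, the packets of $g$ met in the chains of $s$ during $\CT$ all arrive within an interval of length $t_g$. Put $\beta_c=\sigma_c+\rho_c\,t_{g(c)}$. Then
\[
|\CT|\le\Phi_s(\beta)\le B_s+\sum_gW_{sg}\,t_g .
\]
\end{prop}

\begin{proof}
Let each packet met during $\CT$ join at the first link of its route at which it is met. This defines $x$. Let $y$ count the packets that arrive in the intervals of the statement. Then~\eqref{lp2} holds, and~\eqref{lp3} follows from~\eqref{traffic}.

Let $q$ join at $e$ through the port $a$. In some chain, $q$ holds $e$ while its predecessor $p$ waits for $e$ at a port $a'\ne a$. The packet $p$ is met at a link before $e$, so it is counted in $P(a',e)$. A packet waits for $e$ only once. Hence, by (RR), the map $q\mapsto p$ is injective for fixed $(a,e)$. This gives~\eqref{lp1}.

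At all but finitely many times of $\CT$, the last packet of the chain is moving or transferring, and has already obtained the link at which it joins. A packet of class $\kappa$ that joins at $e$ spends at most $w(\kappa,e)$ in this situation. Thus $|\CT|\le\sum w(\kappa,e)x(\kappa,e)\le\Phi_s(\beta)$. The second inequality is $\Phi_s(\beta)\le u^s\cdot\beta$.
\end{proof}

\subsection{Worst-case scenarios}

The program ignores the fact that a packet needs a free way to the link where it joins. In a unique-path network, this way can always be kept free.

\begin{prop}\label{round}
Let the network be unique-path. Let $(x,y)$ be a non-negative integer solution of~\eqref{lp1} and~\eqref{lp2} with value $v>0$. Suppose that only packets of $s$ are present, that the first one has just obtained $s$, and that the queue begins with $x(\kappa,s)$ packets of each class $\kappa$ of $s$. Then the execution can be continued by a \emph{round} of duration $v$ in which
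\begin{itemize}
\item these packets of $s$ depart, the last one at the end of the round;
\item exactly $y(\kappa)$ packets of every other class $\kappa$ arrive, and they all depart.
\end{itemize}
\end{prop}

\begin{proof}
The packets of other sources that are counted by $y$ but not by $x$ cross the network first, one at a time and in zero time. Their routes avoid $s$, which is the only link held.

Consider now the packets counted by $x$. For each turn $(a,e)$, inequality~\eqref{lp1} gives an injection from the packets counted by $J(a,e)$ to those counted by $\sum_{a'\ne a}P(a',e)$. If $q$ is mapped to $p$, call $q$ a \emph{child of $p$ at $e$}. A parent joins strictly upstream of its child, so we obtain a forest whose roots are the packets of $s$. A packet and its children at $e$ reach $e$ through pairwise different ports.

We define a procedure $\mathrm{serve}(p)$. It is called when $p$ has just obtained the link at which it joins, and every held link has a path, possibly trivial, to that link. For each remaining turn $(a,e)$ of the route of $p$, it does the following.
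\begin{enumerate}
\item The packet $p$ moves for a time $\delta$.
\item Let $q_1,\dots,q_m$ be the children of $p$ at $e$, listed in the cyclic order of their ports, starting after $a$. One after the other they arrive, advance in zero time, and request $e$. Then $p$ requests $e$.
\item By (W4), the link $e$ is granted to $q_1,\dots,q_m,p$ in this order. When $q_i$ obtains it, $\mathrm{serve}(q_i)$ is called.
\end{enumerate}
Finally $p$ transfers for its full transfer time, and releases all its links at once.

We check by induction that this is possible, and that at the start of step~2 every held link has a path to $a$. This property implies that $e$ is free, by acyclicity. Let $b$ be a link before $e$ on the route of $q_i$. It has a path to $e$ through the port of $q_i$. By uniqueness, it has no path to any other port of $e$. So $b$ was free at the start of the step, and it is not taken by another child. This applies also to the source of $q_i$, whose queue is therefore empty. Hence step~2 is possible.

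After step~2 every held link has a path to $e$, as the calls of step~3 require. The call $\mathrm{serve}(q_i)$ removes $q_i$ and all the packets it introduces. It does not move the other packets, which are queued at $s$ or wait for links that stay held until the call ends. So when $p$ obtains $e$, the property holds for its next turn.

The duration of $\mathrm{serve}(p)$ is the total cost of $p$ and its descendants. Serving the roots in FIFO order therefore takes a time $v$.
\end{proof}

For $t,t'\ge0$, we write $\Psi_s(t,t')=\Phi_s(\beta)$, where $\beta_c=\sigma_c+\rho_ct$ if $g(c)=s$, and $\beta_c=\sigma_c+\rho_ct'$ otherwise.

\begin{prop}\label{lower}
Let the network be unique-path. Let $t\ge0$ and $d>0$ be rationals with $t+d\le\Psi_s(t,t+d)$. Then there are constants $Q\ge1$ and $C$ such that
\[
D^*(mQ\sigma+C\mathbf 1,\rho)\ge mQd\qquad\text{for every integer }m\ge1 .
\]
\end{prop}

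\begin{proof}
Take a rational optimal solution $(x,y)$, of value $v\ge t+d$. Raising $x(\kappa,s)$ to $y(\kappa)$ preserves feasibility, so they are equal for the classes of $s$. Let $Q$ be a common denominator. We run $m$ consecutive rounds for $(Qx,Qy)$, each of duration $Qv$. The packets of $s$ for round $i$ arrive together at time $(i-1)Qt$, which is not later than the start of that round. The last one has delay $mQv-(m-1)Qt\ge mQd$.

It remains to check~\eqref{traffic}. Group the packets of a flow by rounds. Consider a run, and let $j\le m$ be the number of groups strictly between its first group and its last. The run spans a time at least $jQt$ for a flow of $s$, and at least $jQ(t+d)$ for any other flow. By~\eqref{lp3}, these $j$ groups weigh at most $mQ\sigma_c$ plus $\rho_c$ times this span. The rest of the run weighs at most $C=2Q\max_c\sum_\kappa|\alpha_c(\kappa)|\,y(\kappa)$.
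\end{proof}

\begin{coro}\label{unstable}
A unique-path network with $\lambda>1$ is unstable.
\end{coro}

\begin{proof}
Let $\lambda_s>1$, and take $\sigma=0$, $t=1$ and $d=\lambda_s-1$. Then $\Psi_s(t,t+d)\ge\Psi_s(1,1)=t+d$. Proposition~\ref{lower} gives $D^*(C\mathbf 1,\rho)=\infty$.
\end{proof}

When all weights are non-negative we can take $y(\kappa)=\sum_ex(\kappa,e)$. If also $\delta=0$, every duration in the scenario equals its upper bound. In that case the corollary holds for links of constant speed as well.

\section{Wormhole switch models}

The converse of Corollary~\ref{unstable} is not immediate. A source that has been blocked releases its backlog faster than its nominal rate, and it then blocks other sources more than their blocking loads account for. The following inequalities describe this feedback. They play the role of the fixed point of~\cite{FG}, and use the time-stopping argument of Cruz~\cite{Cruz}.

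\begin{prop}\label{fixed}
Let $\lambda\le1$. Fix an execution and a time $h$. Let $D_g\le h$ be the supremum of the ages reached up to time $h$ by present packets of $g$, or $0$ if there are none. Then, for every source $s$,
\begin{equation}\label{fp}
\Big(1-\sum_{g\ne s}W_{sg}\Big)D_s-\sum_{g\ne s}W_{sg}D_g\le B_s .
\end{equation}
\end{prop}

\begin{proof}
Let a packet of $s$ arrive at $t_0+t$, in a busy period that starts at $t_0$, and let it be present at $t_0+t+d\le h$. Take $\CT=[t_0,t_0+t+d]$. The packets of $s$ met during $\CT$ arrive in $[t_0,t_0+t]$. Those of a source $g\ne s$ arrive in $[t_0-D_g,t_0+t+d]$. Proposition~\ref{count} gives
\[
t+d\le B_s+\lambda_st+\sum_{g\ne s}W_{sg}(d+D_g).
\]
We use $\lambda_s\le1$ and take the supremum over $d$.
\end{proof}

\subsection{The binary switch}

In a single switch the sources are the inputs, and every route consists of an input and an output. The binary switch has two sources, and this is the property that we use.

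\begin{theo}\label{binary}
Consider a unique-path network with two sources, in particular a binary switch with any constraints of the form~\eqref{traffic}. It is unstable if $\lambda>1$. It is stable if $\lambda<1$, and then
\[
D^*(\sigma,\rho)\le\frac{B_1+B_2}{1-\lambda}.
\]
\end{theo}

\begin{proof}
The first claim is Corollary~\ref{unstable}. Let $A_s=\Phi_s(\beta)$, where $\beta=\rho$ on the constraints of $s$ and $\beta=0$ elsewhere. This is the largest cost rate of the packets of $s$ alone. The definition of a price vector gives $A_s\le W_{ss}$. A packet costs at least as much at its source as at a later link, so $\lambda_2\le A_1+A_2$. Hence
\[
W_{21}=\lambda_2-W_{22}\le A_1\le W_{11},
\]
and $W_{12}+W_{21}\le\lambda_1\le\lambda$. Adding the two inequalities~\eqref{fp} gives
\[
(1-W_{12}-W_{21})(D_1+D_2)\le B_1+B_2 .
\]
This holds for every execution and every $h$.
\end{proof}

\begin{exam}
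Take $\delta=0$, packets of length $1$ or $2$, and transfer times equal to the lengths. Let $\rho_{ij}$ be the data rate from input $i$ to output $j$. Give each flow a minimum packet curve of slope $3/5$ and a maximum one of slope $3/4$, the long-run slopes of Example~1 in~\cite{FG}. Flow $(1,j)$ sends at most $3\rho_{1j}/4$ packets per time unit. Flow $(2,j)$ sends at most $2\rho_{2j}/5$ packets of length $2$ per time unit. Solving the program gives
\[
\lambda_1=\sum_{j=1}^2\Big(\rho_{1j}+\min\Big\{\tfrac32\rho_{1j},\ \tfrac34\rho_{1j}+\tfrac25\rho_{2j},\ \rho_{2j}\Big\}\Big),
\]
and symmetrically for $\lambda_2$. Without packet curves, the minimum becomes $\min\{2\rho_{1j},\rho_{2j}\}$. For $\rho_{11}=\rho_{22}=0.62$ and $\rho_{12}=\rho_{21}=0.1$ we obtain:
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
 & load of each port & $\lambda$ & status\\
\hline
with packet curves & 0.72 & 0.97 & stable\\
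\hline
without packet curves & 0.72 & 1.02 & unstable\\
\hline
\end{tabular}
\end{center}
\end{exam}

\subsection{The $N\times N$ switch}

Under uniform random traffic, FIFO inputs limit the throughput of a large switch to $2-\sqrt2$~\cite{KHM}, and periodic traffic can do much worse~\cite{Li}. The next theorem gives the worst case for every traffic matrix.

\begin{theo}\label{switch}
Consider an $N\times N$ switch in which flow $(i,j)$ has one class, and one constraint on its number of packets, of rate $\rho_{ij}$. Suppose that the transfer times are all equal, or more generally of the form $\tau_{ij}=\mu_i\nu_j$ with $\mu_i,\nu_j>0$. Then the switch is stable if and only if
\begin{equation}\label{region}
\lambda_i=\sum_j\Big(\delta\rho_{ij}+\sum_{k=1}^N\tau_{kj}\min\{\rho_{ij},\rho_{kj}\}\Big)\le1\qquad\text{for every input }i .
\end{equation}
\end{theo}

\begin{proof}
In the program of input $i$, inequality~\eqref{lp1} says that flow $(k,j)$ contributes no more packets than flow $(i,j)$. So $\Phi_i(\beta)$ is the expression in~\eqref{region} with $\beta$ in place of $\rho$. Necessity follows from Corollary~\ref{unstable}.

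Suppose that~\eqref{region} holds. Write $k\prec_ji$ if $\rho_{kj}<\rho_{ij}$, or if these rates are equal and $k<i$. For $k\ne i$, replace $\min\{\beta_{ij},\beta_{kj}\}$ by $\beta_{kj}$ if $k\prec_ji$, and by $\beta_{ij}$ otherwise. The resulting linear form is a price vector. With $A_k=\sum_j(\delta+\tau_{kj})\rho_{kj}$, it gives
\[
W_{ik}=\sum_{j\,:\,k\prec_ji}\tau_{kj}\rho_{kj}\quad(i\ne k),\qquad
W_{kk}=A_k+\sum_{i\ne k}\ \sum_{j\,:\,k\prec_ji}\tau_{ij}\rho_{kj}.
\]
Since $\mu_i\tau_{kj}=\mu_k\tau_{ij}$, we have $\sum_{i\ne k}\mu_iW_{ik}=\mu_k(W_{kk}-A_k)$. We multiply inequality~\eqref{fp} for input $i$ by $\mu_i$, and sum over $i$. This yields
\[
\sum_k\mu_k\,(1-\lambda_k+A_k)\,D_k\le\sum_k\mu_kB_k .
\]
Every coefficient on the left is positive, because $\lambda_k\le1$, and $A_k=0$ implies $\lambda_k=0$. So every $D_k$ is bounded, independently of the execution and of $h$.
\end{proof}

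\begin{exam}
Take $\delta=0$, unit transfer times, $\rho_{ii}=r$, and $\rho_{ij}=r/N^2$ for $i\ne j$. The switch is stable exactly when $(2-1/N^2)\,r\le1$. An analysis that charges each packet one packet from every other input requires $r\le1/N$. So does an analysis that charges each input all the traffic of the outputs it uses. Either principle alone thus loses a factor of at least $N/2$.
\end{exam}

\section{Feedforward networks}

\subsection{End-to-end delays}

We add two variables $t$ and $d$ to the blocking program, and define
\[
\Delta(\sigma,\rho)=\max_s\ \sup\{d\ge0 : t+d\le\Psi_s(t,t+2d)\text{ for some }t\ge0\}.
\]
This is again one linear program per source. It satisfies $\Delta(n\sigma,\rho)=n\Delta(\sigma,\rho)$.

\begin{theo}\label{delay}
In every feedforward network, $D^*(\sigma,\rho)\le\Delta(\sigma,\rho)$. If $\lambda<1/2$, then $\Delta(\sigma,\rho)\le B/(1-2\lambda)$. If the network is unique-path and all the bursts $\sigma_c$ are positive, then
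\[
\liminf_{n\to\infty}\frac{D^*(n\sigma,2\rho)}{n}\ge\Delta(\sigma,\rho).
\]
\end{theo}

\begin{proof}
Suppose that some delay exceeds $d$, and let $p$ be the first packet to arrive with such a delay. Let it arrive at the source $s$ at time $t_0+t$, in a busy period that starts at $t_0$. Take $\CT=[t_0,t_0+t+d]$. The packets of $s$ met during $\CT$ arrive in $[t_0,t_0+t]$. The others arrive in $[t_0-d,t_0+t+d]$, by the choice of $p$. Proposition~\ref{count} gives $t+d\le\Psi_s(t,t+2d)$, so $d\le\Delta(\sigma,\rho)$. The second claim follows from $\Psi_s(t,t+2d)\le B+\lambda(t+2d)$.

For the last claim, take rationals $t\ge0$ and $d>0$ with $t+d\le\Psi_s(t,t+2d)$. By monotonicity, they satisfy the hypothesis of Proposition~\ref{lower} for the rates $2\rho$. For $m=\lfloor(n-C/\min_c\sigma_c)/Q\rfloor$ we have $mQ\sigma+C\mathbf 1\le n\sigma$. Hence the lower limit is at least $d$. The program defining $\Delta$ is rational, so rational points suffice to approach its value.
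\end{proof}

\subsection{Capacity}

Theorem~\ref{delay} and Corollary~\ref{unstable} determine the capacity of a unique-path network within a factor $2$. For maximal scheduling with symmetric conflicts, a local load below $1$ is known to suffice for stability~\cite{WSP}. Blocking is not symmetric, and we will see that this fails here. Nevertheless, the factor $2$ can be improved.

\begin{theo}\label{golden}
Every feedforward network with $\lambda<(\sqrt5-1)/2$ is stable. More precisely, put $\bar\lambda=\max\{\lambda,1/2\}$ and $\eta=1-\bar\lambda-\bar\lambda^2$. Then every busy period, and hence every delay, is at most $6B/\eta^2$.

Consequently, the capacity of every unique-path network with $\lambda>0$ satisfies
\[
\frac{\sqrt5-1}{2}\cdot\frac1\lambda\ \le\ \theta^*\ \le\ \frac1\lambda .
\]
\end{theo}

The proof compares two areas. During a busy period of length $T$, the age of that period has integral $T^2/2$. Such a period requires backlog, which must have been accumulated beforehand and can only be spent gradually. Below the threshold, a busy period needs more area than it produces.

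\begin{proof}
Suppose that some busy period is longer than $M>0$. Take one that starts first, and let $h$ be its start plus $M$. We cut the execution at $h$, so that all busy periods have length at most $M$. Let $I_s$ be the set of times up to $h$ at which $s$ is busy. Let $X_s(t)$ be the time elapsed at $t$ in the current busy period of $s$. We put $X_s(t)=0$ if $t\notin I_s$, and in particular if $t<0$.

For $t\le b\le h$, every packet of $g$ present during $[t,b]$ arrives in $[t-X_g(t),b]$. Proposition~\ref{count} therefore gives
\begin{equation}\label{potential}
|I_s\cap[t,b]|-\bar\lambda(b-t)\ \le\ U_s(t):=B+\sum_gW_{sg}X_g(t).
\end{equation}

To a busy period $I$ of $s$, of length $T$ and with right endpoint $b$, we attach the function
\[
z_I(t)=\big(|I\cap[t,b]|-\bar\lambda(b-t)\big)^+\ \text{ for }t\le b,\qquad z_I(t)=0\ \text{ for }t>b .
\]
Its graph is a triangle of base $[b-T/\bar\lambda,b]$ and height $(1-\bar\lambda)T$. Its area is $\gamma T^2/2$, where $\gamma=(1-\bar\lambda)/\bar\lambda\le1$.

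We claim that $\sum_Iz_I(t)\le U_s(t)$ for all $t\le h$, the sum being over the busy periods of $s$. This is clear if no term is positive. Otherwise, let $b$ be the largest right endpoint among the positive terms. Drop the negative part from each of the other positive terms. The busy periods being disjoint, what remains is at most the left side of~\eqref{potential}. This proves the claim.

Now put $\varepsilon=\eta/2\le1/8$, and define
\[
\phi(t)=\eu^{\varepsilon(t-h)/M},\qquad E_s=\int_{-\infty}^hX_s\,\phi,\qquad E=\max_sE_s<\infty .
\]
The base of each triangle has length at most $M/\bar\lambda$, and $\phi$ is increasing. So
\[
\int z_I\,\phi\ \ge\ \eu^{-\varepsilon/\bar\lambda}\,\phi(b)\,\gamma\,\frac{T^2}{2}\ \ge\ \gamma\,\eu^{-\varepsilon/\bar\lambda}\int_IX_s\,\phi .
\]
Choose $s$ with $E_s=E$, sum over its busy periods, and apply the claim. We get
\[
\gamma\,\eu^{-\varepsilon/\bar\lambda}E\ \le\ \int_{-\infty}^hU_s\,\phi\ \le\ \frac{BM}{\varepsilon}+\bar\lambda E .
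\]
Since $\gamma-\bar\lambda=\eta/\bar\lambda$ and $\gamma\le1$,
\[
\gamma\,\eu^{-\varepsilon/\bar\lambda}-\bar\lambda\ \ge\ \frac{\eta-\varepsilon}{\bar\lambda}=\frac{\eta}{2\bar\lambda}.
\]
Hence $E\le4\bar\lambda BM/\eta^2$. On the other hand, the busy period $[h-M,h]$ gives $E\ge\eu^{-\varepsilon}M^2/2$. We conclude that
\[
M\le8\bar\lambda\,\eu^{1/8}B/\eta^2\le6B/\eta^2 .
\]

The blocking load at rates $\theta\rho$ is $\theta\lambda$. The bounds on $\theta^*$ follow from this and Corollary~\ref{unstable}.
\end{proof}

\subsection{Instability below blocking load one}

The constant of Theorem~\ref{golden} cannot be replaced by $1$. It is nearly optimal already for a single switch, once transfer times are unrestricted.

\begin{theo}\label{limit}
For every $r>1-1/\eu$ there is an unstable switch with $\lambda<r$.
\end{theo}

\begin{proof}
We build groups of inputs. Each group keeps one of its outputs occupied throughout a time window. It does so with backlog that its members accumulate while they are blocked during other windows.

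\emph{Parameters.} Choose integers $k<K$ with
\[
\frac{k+1}{K}<r\qquad\text{and}\qquad\sum_{j=1}^k\frac1{K-j+1}>1+\frac1{K-k+1}.
\]
This is possible, since the sum tends to $-\ln(1-r')>1$ when $K\to\infty$ and $k/K\to r'\in(1-1/\eu,1)$. Let $L$ be a multiple of $K!$, and put
\[
m_j=\frac{L}{K-j+1},\qquad o_j=m_1+\dots+m_{j-1},\qquad H=m_1+\dots+m_k .
\]
We take $L$ so large that $L+2+m_j\le H$ for all $j$.

Time is divided into unit slots, and a \emph{frame} is $K$ slots. Frames are gathered into consecutive \emph{cells}, cell $i\ge1$ having $i$ frames. The window $\CH_i$ consists of the cells $i,\dots,i+H-1$. Its \emph{stage} $j$ consists of the $m_j$ cells starting with cell $i+o_j$.

\emph{The switch.} We take $\delta=0$. There are $2H$ groups of $k$ inputs $(i,j)$, where the group index $i$ is read modulo $2H$ and $1\le j\le k$. Every input has its own output, and a \emph{main} flow to it, with transfer time $1$ and packet rate $1/K$. Put $i'=i+o_j-L-2$. Input $(i,j)$ also has a \emph{probe} flow to each output of group $i'$ other than its own. Probe flows have transfer time $\varepsilon$ and packet rate $2L+4+K$.

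The program of an input can only count flows directed to the outputs that this input uses. These include at most $k+1$ main flows. So $\lambda<r$ for $\varepsilon$ small enough.

\emph{Transfers.} In every slot of $\CH_i$, exactly one input of group $i$ will transfer a main packet. Fix a large $i_0$. For $i\le i_0$, input $(i,1)$ does this, with packets that arrive at the start of their slot. For $i>i_0$, each frame of stage $j$ is shared as follows. Slot $j'<j$ is used by input $(i,j')$, with a packet that arrives at the start of the slot. The other $K-j+1$ slots are used by input $(i,j)$, with stored packets.

\emph{Storage.} For $i>i_0$, the \emph{hold} of input $(i,j)$ consists of stage $j$ and the $L+2$ cells before it. It starts with cell $i'$ and has at most $H$ cells, so it lies in $\CH_{i'}$. In each slot of the hold in which the input does not transfer, its first packet is a probe. This probe waits for the output on which group $i'$ transfers in that slot. This fixes the order of the packets in the queue, and we let them arrive in that order.
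\begin{itemize}
\item The probes for the first $L+2$ cells arrive at $2L+4$ per slot from the start of the hold. For $i_0$ large we have $i'\ge L+1$, so they all arrive within the first cell.
\item The stored main packets arrive at one per frame during the next $L+1$ cells. Each comes with the fewer than $K$ probes that directly precede it within the stage. At most $L(i+H)$ main packets are needed, and these cells have at least $(L+1)i'$ frames, which is enough for $i_0$ large.
\end{itemize}
Every packet thus arrives by the start of its slot. The activity of an input for window $i$ lies within the cells $i-H,\dots,i+H-1$, so it does not overlap its activity for window $i+2H$.

At each slot boundary, events occur in the following order. The transfers of main packets end. The waiting probes obtain their outputs one after the other, and depart in zero time. The main packets of the new slot request and obtain their outputs. Finally the probes of the new slot issue their requests. This execution obeys (W1)--(W4).

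Apart from finitely many packets, each main flow has at most one arrival per frame. Each probe flow has at most $2L+4+K$ arrivals per slot. So~\eqref{traffic} holds with finite bursts. The first main packet of each hold stays for at least $L$ full cells, and the length of the cells tends to infinity.
\end{proof}

The largest constant for which Theorem~\ref{golden} guarantees stability therefore lies between $(\sqrt5-1)/2$ and $1-1/\eu$. We do not know its exact value.

\subsection{Networks without unique paths}

When dependency paths separate and meet again, the packets of a would-be chain may exclude one another upstream. The upper bounds of Theorems~\ref{delay} and~\ref{golden} remain valid, but they need not be close to the truth. The next theorem shows that no efficient method can always be close. The reduction adapts the classical one for paths with forbidden pairs~\cite{GMO}.

\begin{theo}\label{hard}
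For every fixed $0<\varepsilon<1$, it is NP-hard to approximate the capacity of a feedforward network with $F$ flows within a factor $F^{1-\varepsilon}$.
\end{theo}

\begin{proof}
Take a 3-SAT formula with $m$ clauses. A \emph{block} has links $b_0,\dots,b_m$, and one \emph{conflict link} for each pair of opposite literal occurrences. The conflict links are ordered arbitrarily. Each occurrence in clause $i$ has a flow that goes from its own source through its conflict links in order, then through $b_{i-1}$ and $b_i$. A \emph{heavy} flow goes from its own source to $b_m$.

The network consists of $K$ blocks and one \emph{tagged} flow, which goes from its own source through the links $b_0$ of all the blocks in turn. It is feedforward and has $F=K(3m+1)+1$ flows. We take $\delta=0$. Heavy packets have transfer time $1$, and all others have transfer time $1/F$. Each flow has one constraint, on its number of packets. In the direction $\rho=\mathbf 1$, this constraint has rate $\theta$.

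Suppose that the formula is satisfiable, and choose a true occurrence in each clause. Just before a tagged packet requests a link $b_0$, we introduce a heavy packet in that block, followed by packets of the chosen occurrences of clauses $m,\dots,1$. They share no conflict link, so the packet of clause $i$ obtains $b_{i-1}$ and waits for $b_i$. The heavy packet departs after one time unit, and the others follow in zero time. Each tagged packet thus holds its source for $K$ time units, while every other flow sends at most one packet per $K$ time units. For $\theta>1/K$ the tagged queue grows without bound. Hence $\theta^*\le1/K$.

Suppose that the formula is not satisfiable. Consider a chain in which a tagged packet waits for $b_0$. Consecutive packets of a chain use different ports, so the following packets belong to clauses $1,2,\dots$ in order. To reach a heavy packet, the chain would need one waiting packet per clause. These packets would hold their conflict links simultaneously, and so give a satisfying assignment. Such a chain therefore does not end with a heavy packet.

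A chain can pass from one block to another only through a waiting tagged packet. So, for each source, at most one heavy flow can end its chains. Suppose that some delay exceeds $d$, and take $t$ and $\CT$ as in the proof of Theorem~\ref{delay}. The packets that end the chains during $\CT$ arrive within an interval of length $t+2d$. Summing their transfer times, with $\bar\sigma=\max_c\sigma_c$, we get
\[
t+d\le\Big(1+F\cdot\frac1F\Big)\big(\bar\sigma+\theta(t+2d)\big).
\]
For $\theta=1/5$ this gives $d\le10\bar\sigma$. Hence $\theta^*\ge1/5$.

The two cases differ by a factor of at least $K/5$. This exceeds $F^{1-\varepsilon}$ for some $K$ polynomial in $m$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BBW} A.~Biondi, B.~B. Brandenburg and A.~Wieder. A blocking bound for nested FIFO spin locks. In \emph{Proc. IEEE RTSS}, 2016.

\bibitem{BFG} A.~Bouillard, N.~Farhi and B.~Gaujal. Packetization and packet curves in network calculus. In \emph{Proc. VALUETOOLS}, 2012.

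\bibitem{BJT} A.~Bouillard, L.~Jouhet and E.~Thierry. Tight performance bounds in the worst-case analysis of feed-forward networks. In \emph{Proc. IEEE INFOCOM}, 2010.

\bibitem{BS} A.~Bouillard and G.~Stea. Exact worst-case delay in FIFO-multiplexing feed-forward networks. \emph{IEEE/ACM Trans. Networking}, 23(5), 2015.

\bibitem{Cruz} R.~L. Cruz. A calculus for network delay, part II: network analysis. \emph{IEEE Trans. Information Theory}, 37(1), 1991.

\bibitem{DS} W.~J. Dally and C.~L. Seitz. Deadlock-free message routing in multiprocessor interconnection networks. \emph{IEEE Trans. Computers}, 36(5), 1987.

\bibitem{DNNP} D.~Dasari, B.~Nikoli\'c, V.~N\'elis and S.~M. Petters. NoC contention analysis using a branch-and-prune algorithm. \emph{ACM Trans. Embedded Computing Systems}, 13(3s), 2014.

\bibitem{FG} N.~Farhi and B.~Gaujal. Performance bounds in wormhole routing, a network calculus approach. arXiv:1007.4853, 2010.

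\bibitem{FFF} T.~Ferrandiz, F.~Frances and C.~Fraboul. A method of computation for worst-case delay analysis on SpaceWire networks. In \emph{Proc. IEEE SIES}, 2009.

\bibitem{GMO} H.~N. Gabow, S.~N. Maheshwari and L.~J. Osterweil. On two problems in the generation of program test paths. \emph{IEEE Trans. Software Engineering}, 2(3), 1976.

\bibitem{GM} F.~Giroudot and A.~Mifdaoui. Graph-based approach for buffer-aware timing analysis of heterogeneous wormhole NoCs under bursty traffic. arXiv:1911.02430, 2019.

\bibitem{KHM} M.~J. Karol, M.~G. Hluchyj and S.~P. Morgan. Input versus output queueing on a space-division packet switch. \emph{IEEE Trans. Communications}, 35(12), 1987.

\bibitem{Li} S.-Y.~R. Li. Theory of periodic contention and its application to packet switching. In \emph{Proc. IEEE INFOCOM}, 1988.

\bibitem{QLD} Y.~Qian, Z.~Lu and W.~Dou. Analysis of worst-case delay bounds for best-effort communication in wormhole networks on chip. In \emph{Proc. ACM/IEEE NOCS}, 2009.

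\bibitem{WB} A.~Wieder and B.~B. Brandenburg. On the complexity of worst-case blocking analysis of nested critical sections. In \emph{Proc. IEEE RTSS}, 2014.

\bibitem{WSP} X.~Wu, R.~Srikant and J.~R. Perkins. Scheduling efficiency of distributed greedy scheduling algorithms in wireless networks. \emph{IEEE Trans. Mobile Computing}, 6(6), 2007.

\end{thebibliography}

\end{document}
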